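\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diam}{diam}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{Optimal recovery of a geodesic metric\\ from full or local ordinal information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $E_n$ be a finite subset of a geodesic space $(E,d)$ of diameter $1$, at Hausdorff distance $\eps$ from $E$. From the order of the distances in $E_n$, we build a metric that differs from $d$ by at most $4\eps$. This removes the logarithmic factor in a theorem of Le Gouic, and the constant $4$ is the best possible. We then suppose that each point only ranks its own neighbors, up to distance $r$. The optimal error is in that case of order $\min(1,\eps/r^2)$. In particular, triplet comparisons suffice for an error of order $\eps$.
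\end{abstract}

\section{Introduction}

Multi-dimensional scaling turns a table of dissimilarities into a configuration of points. In many experiments the entries of the table cannot be measured, and one only learns which of two entries is the larger. Reconstruction from such answers goes back to Shepard \cite{Shepard} and Kruskal \cite{Kruskal}, and is called non-metric scaling or ordinal embedding.

Three kinds of data are common. \emph{Full ordinal information} is the table
\[
D_d(w,x,y,z)=\mathbf 1_{d(w,x)\le d(y,z)}.
\]
\emph{Triplet comparisons} are the entries with $w=y$, so that each point ranks the others by their distance to itself. \emph{Ranked neighbor lists} give only the beginning of each of these rankings. We ask how accurately each kind determines the distances, in terms of the Hausdorff distance $\eps$ between the sample and the underlying space.

\subsection{Earlier results in Euclidean space}

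Kleindessner and von Luxburg \cite{KvL} proved that ordinal embeddings of a sample filling a regular domain of $\R^m$ converge to a similarity. Arias-Castro \cite{AC} obtained the rate $\eps$ under full information and reported the rate $\sqrt\eps$ for triplets. He also obtained the rate $\eps/r^2$ when all quadruples within balls of radius $r$ are compared. His constants depend on the dimension and on the domain. For triplets on a segment, Ellenberg and Jain \cite{EJ} proved an upper bound of order $\eps\log(1/\eps)$, and lower bounds of order $\eps^{1+\gamma}$ for every $\gamma>0$.

These upper bounds hold for every compatible Euclidean embedding. Without a prescribed target space, compatible metrics can be far from each other, as $d$ and $\sqrt d$ show. One must therefore construct a particular estimate.

\subsection{Geodesic setting}

The order of all distances determines a geodesic metric up to scale; see Dovgoshey and Petrov \cite{DP} and Le Gouic \cite{LG}. The main theorem of \cite{LG} is a finite sample version of this fact. For a compact geodesic space of diameter $1$, repeated bisection of a longest pair gives an estimate of $d$ on the sample, based on $D_d$, with uniform error at most
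\begin{equation}\label{eq:old}
\frac{48}{\log 2}\,\eps\,(1-\log\eps).
\end{equation}
Le Gouic leaves open whether a bound free of the dimension must contain the logarithm. He also names nearest neighbor data as the harder case that motivates his work. The logarithm persists in recent work on noisy distances with an unknown link function; see the discussion of calibration by bisection in Huang, Jiradilok and Mossel \cite[Remark 1.4]{HJM}.

We replace \eqref{eq:old} by $4\eps$, and prove that no estimate achieves a smaller constant. If a bound $\eps$ on the Hausdorff distance is disclosed, the best constant becomes $3$.

We also treat ranked neighbor lists that reach distance $r$. They determine the metric with error at most $C\eps/r^2$, where $C$ is universal, and we prove a matching lower bound. Thus the rate found in \cite{AC} for local quadruples in Euclidean domains is attained from local triplets in every compact geodesic space. Both estimates are computed in polynomial time, without knowledge of $\eps$ or $r$.

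\subsection{Outline of the paper}

Section~\ref{sec:sub} shows that comparisons allow one distance to be subtracted from another. Section~\ref{sec:est} builds the estimates from this operation and states the upper and lower bounds. Section~\ref{sec:stat} derives the minimax rate for random samples. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Subtraction of distances}\label{sec:sub}

\begin{definition}
A metric space $(E,d)$ is geodesic if any two points $x,y$ are the endpoints of a segment, that is, of an isometric copy of $[0,d(x,y)]$.

The Hausdorff distance between $E$ and a subset $A$ is $d_H(A,E)=\sup_{x\in E}d(x,A)$. The Gromov--Hausdorff distance between compact metric spaces is
\[
d_{GH}(E,F)=\frac12\inf_{\mathcal C}\ \sup_{(x,y),(x',y')\in\mathcal C}|d_E(x,x')-d_F(y,y')|,
\]
where $\mathcal C$ ranges over the subsets of $E\times F$ that project onto both factors.
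\end{definition}

This agrees with the definition by isometric embeddings \cite[Theorem 7.3.25]{BBI}. In particular $d_{GH}(A,E)\le d_H(A,E)$.

Unless stated otherwise, $(E,d)$ is a compact geodesic space of diameter $1$, $E_n$ is a set of $n\ge2$ numbered points of $E$, and $\eps=d_H(E_n,E)$. We write $\|\cdot\|_\infty$ for the supremum norm on $E_n\times E_n$. The space $E$ contains a segment of length $1$, which is covered by $n$ closed balls of radius $\eps$. Hence
\begin{equation}\label{eq:basic}
\eps\ge\frac1{2n}\qquad\text{and}\qquad 1-2\eps\le\diam E_n\le1 .
\end{equation}

\begin{proposition}\label{prop:sub}
Let $x,y\in E_n$ and $0\le s\le d(x,y)$. Let $B\subset E_n$ contain $x$ and all sample points at distance less than $s$ from $x$, and no point at distance more than $s$ from $x$. If $z$ is a point of $B$ nearest to $y$, then
\[
d(x,y)-s\le d(z,y)\le d(x,y)-s+2\eps\qquad\text{and}\qquad s-2\eps\le d(x,z)\le s .
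\]
\end{proposition}

\begin{proof}
We prove the upper bound on $d(z,y)$; the other bounds then follow from $d(x,z)\le s$ and the triangle inequality. If $s\le2\eps$, it holds because $x\in B$. Otherwise let $\eps<s'<s$. On a segment from $x$ to $y$, take the point at distance $s'-\eps$ from $x$, and let $z'\in E_n$ be within $\eps$ of it. Then $d(x,z')\le s'<s$, so $z'\in B$. Therefore $d(z,y)\le d(z',y)\le d(x,y)-s'+2\eps$. Let $s'$ tend to $s$.
\end{proof}

\section{Construction of the estimates}\label{sec:est}

\subsection{Main result}

Subtract a length $s$ repeatedly, modulo a length $L\ge s$. The proportion of steps at which one wraps around is $s/L$. This is Poincar\'e's rotation number, and measuring by counting copies is also classical in measurement theory \cite{KLST}. The proportion is an average, so the errors of the successive subtractions are averaged as well.

For a pair $e=(x,y)\in E_n\times E_n$, write $|e|=d(x,y)$. Ties in the choices below are broken by the numbering of the points.

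\begin{definition}[Estimate from full information]\label{def:rho}
For pairs $e=(x,y)$ and $f$ with $|f|\le|e|$, set $e\ominus f=(z,y)$, where $z$ is nearest to $y$ among the sample points with $d(x,z)\le|f|$. Fix a longest pair $g$. For each pair $f$, define a map of $E_n\times E_n$ into itself by
\[
T_f(e)=\begin{cases}e\ominus f&\text{if }|e|\ge|f|,\\ g\ominus(f\ominus e)&\text{if }|e|<|f|.\end{cases}
\]
Let $u\ne v$, with $u$ numbered before $v$, and let $f=(u,v)$. The orbit of $g$ under $T_f$ ends in a cycle. Let $\rho(u,v)=\rho(v,u)$ be the proportion of pairs $e$ in this cycle with $|e|<|f|$. Set $\rho(u,u)=0$.

For $0<t\le1/4$, let $\delta_t$ be the shortest path metric of the complete graph on $E_n$ with edge lengths
\[
w_t(u,v)=(1-4t)\rho(u,v)+4t .
\]
Let $t_n$ be the least $t\in[\frac1{2n},\frac14]$ such that $\delta_t\ge\rho-2t$ on $E_n\times E_n$, and set $d_n=\delta_{t_n}$.
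\end{definition}

The number $t_n$ exists, since the condition is closed in $t$ and holds at $t=1/4$. The metric $d_n$ depends only on the restriction of $D_d$ to $E_n$. It is computed in polynomial time: an orbit has at most $n^2$ elements, and $t_n$ is the value of the linear program that minimizes $t\in[\frac1{2n},\frac14]$ over pseudo-metrics $\delta$ with $\rho-2t\le\delta\le w_t$.

\begin{theorem}\label{thm:main}
For every compact geodesic space $(E,d)$ of diameter $1$ and every finite $E_n\subset E$,
\[
\sup_{u,v\in E_n}|d(u,v)-d_n(u,v)|\le4\,d_H(E_n,E).
\]
\end{theorem}

The theorem gives $d_{GH}((E_n,d_n),(E_n,d))\le2\eps$, and the triangle inequality yields the following.

\begin{corollary}\label{cor:gh}
Under the same assumptions, $d_{GH}((E_n,d_n),(E,d))\le3\,d_H(E_n,E)$.
\end{corollary}

To discuss optimality, call a \emph{rule} any map that assigns to the observed table a real function $\hat d$ on $E_n\times E_n$. Let $\mathcal R(\eta)$ be the infimum over all rules of the worst error $\|\hat d-d\|_\infty$ among all $(E,E_n)$ with $d_H(E_n,E)\le\eta$. In this infimum the rule may depend on $\eta$.

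\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Let $C<4$ and $\eta>0$. No rule satisfies $\|\hat d-d\|_\infty\le C\,d_H(E_n,E)$ for all $(E,E_n)$ with $d_H(E_n,E)\le\eta$.
\item We have $\mathcal R(\eta)\le3\eta$ for all $\eta>0$, and $\mathcal R(\eta)/\eta\to3$ as $\eta\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:noise}
Close comparisons need not be correct. Suppose that we observe a total preorder $\preceq$ on pairs such that $e\preceq f$ implies $|e|\le|f|+\nu$. Compute $\rho$ using $\preceq$, always allowing $z=x$ as a candidate in the definition of $\ominus$. Then $\|\rho-d\|_\infty\le4(\eps+\nu)$.
\end{remark}

\subsection{Ranked neighbors}

\begin{definition}
Suppose that each $x\in E_n$ has a total order $\preceq_x$ on $E_n$ along which $d(x,\cdot)$ is nondecreasing. Ties may be broken arbitrarily. We observe only an initial segment of this order, called the list of $x$. The lists have range $r$ if $x$ lists $y$ whenever $d(x,y)\le r$.
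\end{definition}

The lists may have different lengths and may go beyond distance $r$. Triplet comparisons provide complete lists, which have every range.

The map $T_f$ compares disjoint pairs, so it is no longer available. We use instead the tent map $s\mapsto|2s-L|$. A point of $[0,L]$ is determined by the sequence of branches that its orbit visits, and an error made at step $j$ has an effect of order $2^{-j}$ on the decoded value. Doubling plays the same role in Hyers' proof of the stability of additive maps \cite{Hyers}.

\begin{definition}[Ratios at a point]\label{def:q}
Two distinct points $a,b$ are partners if they list each other, and if every $w$ with $w\preceq_a b$ and $w\preceq_b a$ lists at least one of them. For $c\in\{a,b\}$, let $\bar c$ be the other point. A state is a pair $(c,v)$ with $c\in\{a,b\}$ and $v\preceq_c\bar c$. Its successor $(c',v')$ is defined in three steps:
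\begin{enumerate}
\item $w$ is the first element of $\{z:z\preceq_c v\}$ for the order $\preceq_{\bar c}$;
\item $c'$ is the later of $a,b$ for the order $\preceq_w$;
\item $v'$ is the first element of $\{z:z\preceq_w\overline{c'}\}$ for the order $\preceq_{c'}$.
\end{enumerate}
The sign of this transition is $+1$ if $c'=c$, and $-1$ otherwise. If $\sigma_0,\sigma_1,\dots$ are the successive signs starting from the state $(a,v)$, set
\[
q_{ab}(v)=\sum_{j\ge0}2^{-j-1}\sigma_0\cdots\sigma_{j-1}\in[0,1].
\]
\end{definition}

The set in step 1 contains $c$, which is listed by $\bar c$. So $w$ can be read from the lists, and it satisfies $w\preceq_a b$ and $w\preceq_b a$. Hence $w$ lists $a$ or $b$, which determines $c'$ and the set in step 3. That set contains $\overline{c'}$, so $v'$ can be read from the lists and $(c',v')$ is a state. There are at most $2n$ states, so the signs are eventually periodic and $q_{ab}(v)$ is a rational number computable in polynomial time.

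The number $q_{ab}(v)$ estimates $d(a,v)/d(a,b)$. It remains to give all points a common unit of length, and then to join local distances by shortest paths, as in Isomap \cite{Isomap}. The final projection on the set of metrics is borrowed from \cite{LG}.

\begin{definition}[Estimate from lists]\label{def:loc}
Let $x^*$ be the last partner of $x$ in its list. Set $B_x=\{y:y\preceq_x x^*\}$ and $q_x=q_{xx^*}$.
\begin{enumerate}
\item Minimize $\tau\ge0$ over numbers $\lambda_x\ge1$, subject to
\[
|\lambda_xq_x(y)-\lambda_yq_y(x)|\le\tau\qquad\text{whenever }y\in B_x\text{ and }x\in B_y .
\]
Take an optimal solution of this linear program, rescaled so that $\min_x\lambda_x=1$.
\item For $y\in B_x\setminus\{x\}$, draw an arc from $x$ to $y$ with weight $\lambda_xq_x(y)$. Call it long if its weight is at least $1/8$. For $u\ne v$, let $\delta(u,v)$ be the least weight of a path from $u$ to $v$ that is either a single arc or made of long arcs. Set $\delta(u,u)=0$.
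\item Among the metrics with values in $[\frac1{2n},1]$ off the diagonal, let $d_n'$ be one that minimizes $\|d_n'-\delta/\max\delta\|_\infty$.
\end{enumerate}
If some point has no partner, or if $\max\delta\in\{0,\infty\}$, let $d'_n=1$ off the diagonal.
\end{definition}

\begin{theorem}\label{thm:loc}
Let $0<r\le1/2$. If the lists have range $r$, then
\[
\|d_n'-d\|_\infty\le1500\,\frac{d_H(E_n,E)}{r^2}
\qquad\text{and}\qquad
d_{GH}((E_n,d'_n),(E,d))\le751\,\frac{d_H(E_n,E)}{r^2}.
\]
\end{theorem}

We have not optimized these constants. With $r=1/2$, the theorem shows that triplet comparisons alone give an error of order $\eps$. The dependence on both parameters is optimal.

\begin{theorem}\label{thm:loclow}
Let $0<\eta\le r\le1/2$. For any rule based on the lists, there are a metric tree $E$ of diameter $1$, a sample with $d_H(E_n,E)\le\eta$, and lists of range $r$, such that
\[
\|\hat d-d\|_\infty\ge2^{-12}\min(1,\eta/r^2).
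\]
The same bound holds for the Gromov--Hausdorff error of any rule that outputs a compact metric space.
\end{theorem}

Uniformly consistent recovery from lists is thus possible exactly when $r/\sqrt\eps\to\infty$.

\section{Statistical applications}\label{sec:stat}

For $a>0$ and $b\ge1$, let $\mathcal P(a,b)$ be the class of compact geodesic spaces of diameter $1$, equipped with a probability measure $\mu$ that gives mass at least $at^b$ to every closed ball of radius $t\le1$. Let $E_n$ be the set of values of $n\ge2$ independent draws from $\mu$. The estimates are applied to this set, with its cardinality in place of $n$; a one-point set gets the zero metric.

The assumptions used in \cite{LG} place the space in such a class, and the rate obtained there is $(\log n/n)^{1/b}\log n$. The last factor can be dropped.

\begin{corollary}\label{cor:stat}
There is $K=K(a,b)$ such that, on $\mathcal P(a,b)$,
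\[
\mathbb E\,d_{GH}((E_n,d_n),E)\le K\Big(\frac{\log n}n\Big)^{1/b}.
\]
The same holds for $d'_n$ computed from triplet comparisons. Suppose moreover that balls of radius $t$ have mass at most $At^b$, and that each list consists of the first $k\le n$ points. Then, for some $K'=K'(a,A,b)$,
\[
\mathbb E\,d_{GH}((E_n,d'_n),E)\le K'\Big(\frac{n\log n}{k^2}\Big)^{1/b}.
\]
\end{corollary}

The first rate is minimax, and observing the distances themselves would not improve it. The proof adapts the coupon collector argument of Balakrishnan, Rinaldo, Singh and Wasserman \cite{BRSW}.

\begin{proposition}\label{prop:minimax}
Let $a\le2^{-b-1}$. For all large $n$, every estimator $\hat E$ based on the exact distances between the $n$ draws satisfies
\[
\sup_{\mathcal P(a,b)}\mathbb E\,d_{GH}(\hat E,E)\ge\frac1{32}\Big(\frac{\log n}{2bn}\Big)^{1/b}.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

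\subsection{Theorem \ref{thm:main}}

Write $L=|g|=\diam E_n$. We need two lemmas.

\begin{lemma}\label{lem:rot}
On $E_n\times E_n$ we have $(L-2\eps)\rho\le d\le L\rho+2\eps$. In particular,
\begin{equation}\label{eq:rho}
(1-4\eps)\rho\le d\le\rho+2\eps .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:t}
If $\eps\le1/4$, then $t_n\le\eps$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rot}]
By Proposition~\ref{prop:sub}, each use of $\ominus$ exceeds the exact difference by an amount in $[0,2\eps]$. Hence
\[
|T_f(e)|=|e|-|f|+L\,\mathbf 1_{|e|<|f|}+\xi(e),
\]
where $\xi(e)\in[0,2\eps]$ if $|e|\ge|f|$, and $\xi(e)\in[-2\eps,2\eps]$ otherwise. Average this identity over the cycle that defines $\rho=\rho(f)$. The terms $|T_f(e)|$ and $|e|$ cancel. So $|f|-L\rho$ is the average of $\xi$, which lies in $[-2\eps\rho,2\eps]$. Inequality \eqref{eq:rho} then follows from \eqref{eq:basic}.
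\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:t}]
By \eqref{eq:basic}, it is enough to show that $\delta_\eps\ge\rho-2\eps$. Consider a path $u=u_0,\dots,u_m=v$, and write $\rho=\rho(u,v)$ and $\rho_i=\rho(u_{i-1},u_i)$. If $m=1$, its length is $\rho+4\eps(1-\rho)\ge\rho$. Let $m\ge2$. Lemma~\ref{lem:rot} and the triangle inequality for $d$ give $(L-2\eps)\rho\le L\sum_i\rho_i+2\eps m$, that is,
\[
\sum_i\rho_i\ge\rho-\frac{2\eps(m+\rho)}L .
\]
Since $0\le1-4\eps\le L$, the length of the path satisfies
\[
(1-4\eps)\sum_i\rho_i+4\eps m\ge(1-4\eps)\rho-2\eps(m+\rho)+4\eps m=\rho-6\eps\rho+2\eps m\ge\rho-2\eps. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both $d$ and $d_n$ take values in $[0,1]$, so we may assume $\eps\le1/4$. By the two lemmas, off the diagonal,
\[
d-4\eps\le\rho-2\eps\le\rho-2t_n\le d_n\le\rho+4t_n(1-\rho)\le(1-4\eps)\rho+4\eps\le d+4\eps. \qedhere
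\]
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:noise}]
Let $f\preceq e=(x,y)$ and $s=\max(|f|-\nu,0)$, so that $s\le|e|$. The candidates for $z$ include $x$ and all sample points at distance less than $s$ from $x$. They all lie within $|f|+\nu$ of $x$, and the chosen one minimizes the distance to $y$ up to $\nu$. By Proposition~\ref{prop:sub} and the triangle inequality, $|e\ominus f|-|e|+|f|\in[-\nu,2\eps+2\nu]$. So $|\xi|\le2\eps+3\nu$ in the proof of Lemma~\ref{lem:rot}, and $\|d-|g|\rho\|_\infty\le2\eps+3\nu$. Finally $1-2\eps-\nu\le|g|\le1$.
\end{proof}

\subsection{Theorem \ref{thm:sharp}}

Let $1\le w\le N$ be integers and let $h\ge1/2$. We define a metric graph $G(N,w,h)$ containing a sample $X=\{x_0,\dots,x_N\}$. For each interval $I\subset[0,N]$ with integer endpoints and length $w$, take a separate copy of $I$. Call its integer points \emph{junctions}, and join the junction at position $i$ to $x_i$ by an edge of length $h$. The graph $G^+(N,w,h)$ has in addition a pendant edge of length $h$ at $x_0$, and another at $x_N$. Both graphs are compact geodesic spaces, and all their points lie within $h+1/2$ of $X$.

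\begin{lemma}\label{lem:graph}
In both graphs,
\begin{equation}\label{eq:graph}
d(x_i,x_j)=|i-j|+2h\lceil|i-j|/w\rceil .
\end{equation}
Moreover $\diam G^+-d(x_0,x_N)\in[2h,2h+1]$. If $N=mw$ for an integer $m\ge2$, then $\diam G=N+2hm$.
\end{lemma}

\begin{proof}
Cut a simple path from $x_i$ to $x_j$ at its visits to $X$. A piece from $x_p$ to $x_{p'}$ uses one interval, so $|p-p'|\le w$, and its length is $|p-p'|+2h$. This gives the lower bound in \eqref{eq:graph}, and a monotone path attains it. The diameter of $G^+$ is at least the distance between its two tips, and at most $\diam X+2(h+1/2)$.

Now let $N=mw$. Every point of $G$ is within $h$ of a junction, so it suffices to show that two junctions are at distance at most $N+2h(m-1)$. Let them have positions $i\in[p,p+w]$ and $j\in[p',p'+w]$ in their respective intervals, with $p\le p'$. If these intervals meet, they share an integer between $i$ and $j$. Passing through the corresponding sample point gives a path of length $|i-j|+2h$. Otherwise pass through $x_{p+w}$ and $x_{p'}$. Since $p'-p-w\le(m-2)w$, this gives a path of length at most $j-i+2h(m-1)$.
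\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The right side of \eqref{eq:graph} is a strictly increasing function of $|i-j|$. For a given $N$, all these samples therefore have the same table $D_d$ as the regular grid $\{i/N\}$ in $[0,1]$.

\medskip\noindent\textbf{First statement.}
Take $h=\sqrt N$, and divide the metric of $G^+(N,N-1,h)$ by its diameter $\Delta\in[N+6h,N+6h+1]$. The distance from $x_0$ to $x_{N-1}$ becomes
\[
\frac{N-1+2h}\Delta\le1-\frac{4h+1}\Delta ,
\]
whereas it is $1-1/N$ in the grid. The two Hausdorff distances are at most $(h+1/2)/\Delta$ and $1/(2N)$, and both tend to $0$. A rule with constant $C$ gives the same answer in both cases. So, for large $N$,
\[
\frac{4h+1}\Delta-\frac1N\le C\Big(\frac{h+1/2}\Delta+\frac1{2N}\Big).
\]
Multiplying by $\sqrt N$ and letting $N\to\infty$ gives $C\ge4$.

\medskip\noindent\textbf{Second statement.}
If $\eps\le\eta$, then by \eqref{eq:rho} the function $(1-2\eta)\rho+\eta$ differs from $d$ by at most $\eta(1+2\rho)\le3\eta$.

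For the lower bound, fix $m\ge2$ and take a large integer $j>m$. Set
\[
N=m(m+1)j,\qquad h=\eta N-\tfrac12,\qquad i=m(mj-1).
\]
Consider $G(N,(m+1)j,h)$ and $G^+(N,mj-1,h)$. Since $j>m$, we have $(m-1)(m+1)j<i\le N$. So $d(x_0,x_i)=i+2hm$ in both graphs. The first has diameter $N+2hm$. The second has diameter at least $N+2h(m+3)$, because $N/(mj-1)>m+1$. After rescaling to diameter $1$, both Hausdorff distances are at most $\eta$. Hence
\[
2\mathcal R(\eta)\ge\frac{i+2hm}{N+2hm}-\frac{i+2hm}{N+2h(m+3)}\ge\frac{6hi}{(N+2h(m+3))^2}.
\]
As $j\to\infty$, the right side tends to $\frac m{m+1}\cdot6\eta\,(1+2\eta(m+3))^{-2}$. Thus $\liminf_{\eta\to0}\mathcal R(\eta)/\eta\ge3m/(m+1)$ for every $m$.
\end{proof}

\subsection{Theorem \ref{thm:loc}}

The second bound follows from the first, as in Corollary~\ref{cor:gh}. The first is trivial if $\eps\ge r^2/1500$, so assume $\eps<r^2/1500$.

Sample points with $0<d(a,b)\le r$ are partners, because $w\preceq_a b$ implies $d(w,a)\le r$. Every $x\in E_n$ is an endpoint of a segment of length $1/2$. Approximating the point of this segment at distance $r-\eps$ from $x$ gives a partner of $x$ at distance at least $r-2\eps$. Set $R_x=d(x,x^*)$ and $R=\min_xR_x$. Then
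\begin{equation}\label{eq:R}
0.999\,r\le R\le1,\qquad\eps\le R/36,\qquad\theta:=288\,\eps/R^2\le1/4 .
\end{equation}
Note that $y\in B_x$ whenever $d(x,y)<R$. With $\lambda$ as in Definition~\ref{def:loc}, set $\kappa_x=\lambda_x/R_x$ and $\kappa=\max_x\kappa_x$. The proof rests on four lemmas.

\begin{lemma}\label{lem:tent}
For all $x\in E_n$ and $y\in B_x$, we have $|R_xq_x(y)-(d(x,y)-\eps)|\le3\eps$.
\end{lemma}

\begin{lemma}\label{lem:chain}
If $x,y\in E_n$ and $d(x,y)\ge R/3$, there are sample points $x=z_0,\dots,z_m=y$ with $m\le3/R$,
\[
R/3-2\eps\le d(z_{i-1},z_i)<R\qquad\text{and}\qquad\sum_id(z_{i-1},z_i)\le d(x,y)+2\eps m .
\]
\end{lemma}

\begin{lemma}\label{lem:scale}
We have $\kappa_x\ge(1-\theta)\kappa$ for all $x$, and $1\le\kappa R\le4/3$.
\end{lemma}

\begin{lemma}\label{lem:path}
We have $\|\delta/\kappa-d\|_\infty\le348\,\eps/R^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tent}]
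Consider a transition $(c,v)\to(c',v')$ with sign $\sigma$, for the partners $x,x^*$. Write $L=R_x$, $s=d(c,v)\le L$ and $s'=d(c',v')$. Proposition~\ref{prop:sub}, applied to steps 1 and 3, gives
\[
d(w,c)\in[s-2\eps,s],\qquad d(w,\bar c)\in[L-s,L-s+2\eps],
\]
\[
s'-\big(d(w,c')-d(w,\overline{c'})\big)\in[0,2\eps].
\]
If $\sigma=1$, it follows that $s'-(2s-L)\in[-4\eps,2\eps]$. If $\sigma=-1$, it follows that $s'-(L-2s)\in[0,6\eps]$. In both cases,
\[
s'-\eps=\sigma\big(2(s-\eps)-L\big)+\xi\qquad\text{with }|\xi|\le3\eps .
\]
Let $\alpha_j$ be the value of $s-\eps$ after $j$ transitions from $(x,y)$. Then
\[
\alpha_j=\tfrac12(L-\sigma_j\xi_j)+\tfrac12\sigma_j\alpha_{j+1}.
\]
The sequence $(\alpha_j)$ is bounded, so iteration gives
\[
d(x,y)-\eps=\alpha_0=\sum_{j\ge0}2^{-j-1}\sigma_0\cdots\sigma_{j-1}(L-\sigma_j\xi_j).
\]
This differs from $Lq_x(y)$ by at most $3\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
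Cut a segment from $x$ to $y$ into $m=\lfloor3d(x,y)/R\rfloor$ equal pieces. Their length lies in $[R/3,2R/3)$. Move each interior division point by at most $\eps$ to a sample point.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
At a point with $R_x=R$, the constraint $\lambda_x\ge1$ gives $\kappa R\ge1$. By Lemma~\ref{lem:tent}, the numbers $R_x/R$ are feasible for the linear program with $\tau=6\eps/R$. The optimal value therefore satisfies $\tau\le6\eps\kappa$.

If $d(x,y)<R$, the constraint for $x,y$ and Lemma~\ref{lem:tent} give
\[
|\kappa_x-\kappa_y|\,|d(x,y)-\eps|\le\tau+3\eps(\kappa_x+\kappa_y)\le12\eps\kappa .
\]
For consecutive points of a chain from Lemma~\ref{lem:chain}, we have $d(z_{i-1},z_i)-\eps\ge R/4$. Summing along the chain gives $|\kappa_x-\kappa_y|\le144\,\eps\kappa/R^2$ whenever $d(x,y)\ge R/3$. If $d(x,y)<R/3$, then $x^*$ is at distance at least $R/3$ from both points. So $|\kappa_x-\kappa_y|\le\theta\kappa$ for all $x,y$, which is the first claim. Finally $1=\min_x\lambda_x\ge(1-\theta)\kappa R\ge\frac34\kappa R$.
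\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
By Lemmas~\ref{lem:tent} and~\ref{lem:scale}, and since $q_x\ge0$, every arc satisfies
\begin{equation}\label{eq:arc}
(1-\theta)\big(d(x,y)-4\eps\big)\le\lambda_xq_x(y)/\kappa\le d(x,y)+2\eps .
\end{equation}
Let $u\ne v$. If $d(u,v)<R/3$, there is an arc from $u$ to $v$. Otherwise take the chain of Lemma~\ref{lem:chain}. Its steps are long arcs, since their weights are at least $\frac34\kappa(R/3-6\eps)\ge\kappa R/8\ge1/8$. In both cases,
\[
\delta(u,v)/\kappa\le d(u,v)+12\eps/R\le4/3 .
\]
Now let an optimal path from $u$ to $v$ have $m$ arcs. Either $m=1$, or $m/8\le\delta(u,v)\le4\kappa/3\le16/(9R)$. Hence $m\le15/R$. Summing \eqref{eq:arc} along this path gives
\[
\delta(u,v)/\kappa\ge(1-\theta)\big(d(u,v)-4\eps m\big)\ge d(u,v)-\theta-60\eps/R\ge d(u,v)-348\,\eps/R^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
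Let $\beta=348\,\eps/R^2$ and $S=\max\delta$. By Lemma~\ref{lem:path} and \eqref{eq:basic}, $|S/\kappa-1|\le\beta+2\eps<1$. So $0<S<\infty$, and
\[
\|\delta/S-d\|_\infty\le|1-S/\kappa|+\beta\le698\,\eps/R^2 .
\]
The metric equal to $\max(d,\frac1{2n})$ off the diagonal is a competitor in step 3 of Definition~\ref{def:loc}. It is within $\eps$ of $d$ by \eqref{eq:basic}. Therefore
\[
\|d_n'-d\|_\infty\le2\|\delta/S-d\|_\infty+\eps\le1397\,\eps/R^2\le1500\,\eps/r^2. \qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:loclow}}

\begin{proof}
Set $M=\lceil1/(4\eta)\rceil$ and $H=\lfloor4Mr\rfloor$. Then $M\le1/(2\eta)$, and $H+1\le8Mr$ because $4Mr\ge1$. Let
\[
0<t\le t_0:=\min\Big(\frac1M,\frac1{2(H+1)^2}\Big).
\]
Consider a tree with three legs. Two legs have $2M$ edges of length $1$. The third has $M$ edges, of lengths $1+t,1+2t,\dots,1+Mt$ from the center outwards. The sample is the set of vertices.

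\medskip\noindent\textbf{The lists do not depend on $t$.}
Let $i(x)$ be the number of edges from the center to $x$ if $x$ is on the third leg, and $0$ otherwise. The length of the $j$th edge of a path starting at $x$ differs from $1+t\,i(x)$ by at most $tj$. So the distance from $x$ to a vertex $l$ edges away differs from $l(1+t\,i(x))$ by at most $tl(l+1)/2$.

For $l\le H$ we have $t(l+1)^2<1$. Hence every vertex $l$ edges away is strictly closer to $x$ than every vertex $l+1$ or more edges away. For two vertices the same number of edges away, the difference of the distances is $t$ times a number independent of $t$. Break ties by a fixed numbering, and let $x$ list the vertices at most $H$ edges away. These lists are the same for all $t\in(0,t_0]$.

\medskip\noindent\textbf{The trees are far apart.}
Divide the metric by $4M$. The legs now have lengths $1/2$, $1/2$ and $\ell_t=1/4+t(M+1)/8\le1/2$, so the diameter is $1$. Edge lengths lie between $1/(4M)$ and $2/(4M)$. Thus the Hausdorff distance is at most $\eta$, and the lists have range $r$. Moreover,
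\[
\ell_{t_0}-\ell_{t_0/2}\ge\frac{Mt_0}{16}\ge\frac1{16}\min\Big(1,\frac1{128Mr^2}\Big)\ge2^{-10}\min\Big(1,\frac\eta{r^2}\Big).
\]
Since $\ell_t$ is a distance between two sample points, any rule errs by at least half of this amount on one of the two trees.

For the Gromov--Hausdorff error, consider the largest $s$ for which a space contains three points at mutual distances at least $s$. In our tree it equals $1/2+\ell_t$. Indeed, the three tips attain this value, a triple with a point on the third leg cannot exceed it, and any other triple has two points within $1/2$ of each other. Between two spaces, this quantity differs by at most $2d_{GH}$. So the two trees are at distance at least $2^{-11}\min(1,\eta/r^2)$, and any output is at least half that far from one of them.
\end{proof}

\subsection{Corollary \ref{cor:stat}}

\begin{proof}
We use the usual covering argument. For $t\le1$, a maximal subset of $E$ with mutual distances greater than $t/2$ has at most $4^b/(at^b)$ points. If $d_H(E_n,E)>t$, the ball of radius $t/2$ around one of them contains no draw. Hence
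\[
\mathbb P\big(d_H(E_n,E)>t\big)\le\frac{4^b}{at^b}\,e^{-na(t/2)^b}.
\]
For $t^b=2^{b+1}\log n/(an)$, the right side is $2^{b-1}/(n\log n)$; if this $t$ exceeds $1$, the probability is zero. So $\mathbb E\,d_H(E_n,E)\le K_0(\log n/n)^{1/b}$, with $K_0=K_0(a,b)$. Corollary~\ref{cor:gh}, and Theorem~\ref{thm:loc} with $r=1/2$, give the first two claims.

For the last claim we may assume $k^2\ge n\log n$, since the error is at most $1$. Set $r=\min\big(1/2,(k/(6An))^{1/b}\big)$. If the lists do not have range $r$, some draw has $k$ other draws within distance $r$. This has probability at most $n\binom nk(Ar^b)^k\le n(e/6)^k=O(1/n)$. By Theorem~\ref{thm:loc}, the expected error is at most $751K_0(\log n/n)^{1/b}r^{-2}+O(1/n)$, which is of the stated order.
\end{proof}

\subsection{Proposition \ref{prop:minimax}}

\begin{proof}
Let $h=(\log n/(2bn))^{1/b}$ and $M=\lfloor1/(8h)\rfloor$, with $n$ large. Let $F_0$ be the segment $[0,1]$ with a tooth of length $h$ attached at each of the points $1/4+4hj$, $1\le j\le M$. On each tooth, $\mu_0$ gives mass $t^b$ to the points within $t\le h$ of the tip. The remaining mass, at least $7/8$, is uniform on $[0,1]$. Let $F_j$ be $F_0$ without its $j$th tooth, and let $\mu_j$ be $\mu_0$ conditioned on $F_j$.

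All these spaces have diameter $1$. A ball of radius $t\le2h$ centered on a tooth contains a part of that tooth of length at least $t/2$, so its mass is at least $(t/2)^b$. Any other ball of radius $t\le1$ contains a subinterval of $[0,1]$ of length $t/2$, so its mass is at least $t/4$. Hence the spaces belong to $\mathcal P(a,b)$.

We claim that $d_{GH}(F_0,F_j)\ge h/4$ for $j\ge1$. Otherwise some map $\varphi:F_0\to F_j$ changes all distances by less than $h/2$. Each branch point $x$ of $F_0$ is at distance $h$ from three points whose mutual distances are $2h$. So the open ball of radius $3h/2$ around $\varphi(x)$ contains three points at mutual distances greater than $3h/2$. This ball is then not an interval, and it contains a branch point of $F_j$. Since $F_j$ has only $M-1$ branch points, two branch points of $F_0$ have images less than $3h$ apart. This is impossible, as they are at least $4h$ apart.

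Let $\mathbb P_j=\mu_j^{\otimes n}$ and $p=(1-h^b)^n\sim n^{-1/(2b)}$. The density of $\bar{\mathbb P}=\frac1M\sum_{j\ge1}\mathbb P_j$ with respect to $\mathbb P_0$ is
\[
Z=\frac1{Mp}\sum_{j=1}^M\mathbf 1_{\text{tooth $j$ contains no draw}} .
\]
The indicators are negatively correlated, because $(1-2h^b)^n\le p^2$. Hence $\mathbb E_0|Z-1|\le(Mp)^{-1/2}$, which tends to $0$. Let $\Omega$ be the event $d_{GH}(\hat E,F_0)<h/8$. For large $n$, we get $\mathbb P_0(\Omega^c)+\bar{\mathbb P}(\Omega)\ge1/2$. On $\Omega$, the estimator is at distance at least $h/8$ from every $F_j$ with $j\ge1$. So, under one of the $M+1$ laws, the error is at least $h/8$ with probability at least $1/4$.
\end{proof}

\end{document}
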